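# A Note on the Largest Number of Observations in an Ellipsoid

Claude

*Autonomous unpublished manuscript*

Consistency proofs for the penalized maximum likelihood estimator of a Gaussian mixture rest on a uniform bound for the number of observations in an ellipsoid. This note determines the smallest possible additive term in that bound. Its first order is found for every bounded density and its limit law for every Gaussian mixture. For nondegenerate modes the almost sure second order and the dimensions of the extremal ellipsoid are found as well.

Keywords: *Gaussian mixtures, ellipsoids, excess mass, scan statistic, Gumbel law*

## 1 Introduction

The likelihood of a Gaussian mixture blows up when a component collapses onto a few observations. To show that a penalty prevents this, one has to know how many observations a small ellipsoid can contain. Let $Y_1,Y_2,\dots$ be i.i.d. in $\mathbb R^d$ with density $f$, let $M=\operatorname{ess\,sup}f<\infty$, and let $\lambda$ be Lebesgue measure. What is needed is that a.s., for all large $n$,

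$$\sum_{i=1}^n \mathbf 1_E(Y_i)\le a(n)+\kappa nM\lambda(E)\quad\text{for all ellipsoids }E. \tag{1}$$

Chen and Tan [6] stated a bound of this kind with $a(n)=4(\log n)^2$. Alexandrovich [2] found a gap in their reduction to finitely many directions, and proved (1) with $\kappa=1$ and $a(n)=\frac34\sqrt{n\log\log n}$. The consistency proof tolerates any fixed $\kappa$. I ask for the smallest possible $a(n)$ when $\kappa>1$.

Let $\theta>0$ solve $e^\theta-1=\kappa\theta$. To first order the answer is $(d/\theta)\log n$, for every bounded density. For a Gaussian mixture whose highest modes are nondegenerate,

$$a(n)=\theta^{-1}\,(d\log n+\alpha\log\log n)$$

works if $\alpha>d/2+1$ and fails if $\alpha<d/2+1$. For fixed large $n$ the optimal term has Gumbel fluctuations.

The order $\log n$ is not new. It follows from the relative deviation inequality of Vapnik and Chervonenkis, see [4], with a constant proportional to the VC dimension $d(d+3)/2$ of the ellipsoids [1]. Exact laws for such maxima are known for intervals (Iglehart [9], Karlin and Dembo [11]) and for cubes and rectangles in a lattice (Jiang [10]). Chan [5] obtained tail asymptotics for translates of a fixed set, and Arias-Castro et al. [3] found first order detection thresholds for geometric objects in Gaussian noise. The case $\kappa<1$ is the excess mass problem of Nolan [12]. The new feature here is that the family of shapes is not compact and its degenerate members dominate, as they do for the smallest triangles of Grimmett and Janson [8].

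In Section 2 I set up the problem. Section 3 contains a tail bound and the first order for all bounded densities. Section 4 contains the limit law and the second order.

## 2 Outline of the counting problem

The critical regions of [2, 6] are the sets $\{z:(z-\mu)^\top\Sigma^{-1}(z-\mu)\le(\log|\Sigma|)^2\}$, and every ellipsoid has this form. The smallest additive term in (1) is

$$W_n:=\sup_E\Big\{\sum_{i=1}^n\mathbf 1_E(Y_i)-\kappa nM\lambda(E)\Big\}.$$

Fix $\kappa>1$ and put

$$\beta=\kappa\theta=e^\theta-1,\qquad \tau=\frac1{\theta e^\theta-\beta},\qquad D=\frac{d(d+3)}2,\qquad p=D-d-1.$$

The letters $c,C$ denote positive constants. Up to and including Theorem 4 they depend only on $d$ and $\kappa$, unless indicated.

We let the observations arrive at the times of an independent unit rate Poisson process $(\Pi_t)$. Let $N_t(S)$ count those in $S$ up to time $t$, and set

$$v_t(S)=tM\lambda(S),\qquad \ell_t(E)=\theta N_t(E)-\beta v_t(E),\qquad L_t=\sup_E\ell_t(E),\qquad \gamma(E)=\frac{\int_Ef}{M\lambda(E)}\le1 .$$

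The index $t$ and the argument $E$ are often dropped. The proof has three steps.

1. An ellipsoid with large $\ell$ passes this property on to slightly larger ellipsoids. So the supremum can be replaced by an integral over all ellipsoids.
2. Given that one ellipsoid is very full, its points do not help ellipsoids far from it, and the nearby ones are described by a limit field.
3. These facts yield a differential equation for the limit distribution.

Some Poisson estimates are needed. Let $\pi_k(v)=e^{-v}v^k/k!$, so that $\mathbb P(N(E)=k)=\pi_k(\gamma v)$. We call $y=\theta k-\beta v$ the *score*. For $y>0$ the inequality $e^{1-\gamma}\le1/\gamma$ gives

$$\gamma^k\le\frac{\pi_k(\gamma v)}{\pi_k(v)}=\gamma^ke^{(1-\gamma)v}\le\gamma^{y/\theta}. \tag{2}$$

Moreover $\pi_k(v)=e^{-y}\pi_k(e^\theta v)$ and $k-e^\theta v=(y-v/\tau)/\theta$. Let $R(v,x)=\sum_{k:\,y>x}\pi_k(v)$ for $x\ge1$. Each term of this sum is at most $1/\kappa$ times the preceding one. Stirling's formula, applied to the first term, gives

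$$R(v,x)\le \frac{C}{\sqrt{v+x}}\exp\Big(-x-c\,\frac{(v-\tau x)^2}{v+x}\Big). \tag{3}$$

For $v=\tau x+O(\sqrt x)$ the local limit theorem shows that $e^xR(v,x)$ is asymptotically a product of two factors. One is the $N(0,e^\theta\tau x)$ density at $(x-v/\tau)/\theta$, whose integral over $v$ is $\tau\theta$. The other is $\sum_{k:\,y>x}e^{x-y}$, which is periodic in $v$ with mean $1/\theta$. Together with (3) this yields

$$\int_1^\infty v^pR(v,x)\,dv\sim\tau(\tau x)^pe^{-x}\qquad(x\to\infty). \tag{4}$$

## 3 Approach based on an affine invariant measure

Let $B$ be the unit ball, $\omega=\lambda(B)$, and $\sigma$ the uniform distribution on the unit sphere. By $sE$ we mean the dilation of $E$ about its centre.

**Definition 1.** The measure $m$ on ellipsoids is the image of $|\det A|^{-d-1}d\mu\,dA$ under the map $(\mu,A)\mapsto\mu+AB$, where $\mu\in\mathbb R^d$ and $A\in\mathbb R^{d\times d}$ is invertible.

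This measure is affine invariant. If an ellipsoid is described by its volume $u$ and its centre and shape $\zeta$, then homogeneity gives

$$m=u^{-2}\,du\;m'(d\zeta) \tag{5}$$

for some measure $m'$.

Let $\mathcal Q$ be the $D$-dimensional space of polynomials $q(z)=z^\top Qz+h^\top z$, with norm $\|q\|=\int|q|\,d\sigma$. As functions on the sphere they include the constants. The sets

$$B_q=\{z:z^\top z\le1+\tfrac2d\,q(z)\}$$

form a chart for the ellipsoids near $B$. In the direction of a unit vector $z$, the $d$-th power of the radius of $B_q$ is $1+q(z)+O(\|q\|^2)$. In this chart $m$ has a smooth positive density. We normalize Lebesgue measure $dq$ so that this density equals one at $q=0$.

For $0<\eta\le1$ let $\mathcal N_\eta(E)$ be the set of ellipsoids $F$ with $\lambda(E\cap F)\ge\eta\max\{\lambda(E),\lambda(F)\}$.

**Lemma 1.**

(a) *Every ellipsoid $E$ has a family of enlargements $F\supset E$, with $v(F)\ge1$ and $v(F\setminus E)\le C$, over which $\int v(F)^Dm(dF)\ge c$. If $v(E)\ge1$, they can be chosen with $\beta v(F\setminus E)\le1/2$.*

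(b) *$\mathcal N_\eta(E)$ is compact, and $m(\mathcal N_\eta(E))\le C\eta^{-(d+1)^2}$.*

(c) *$m\{F\in\mathcal N_\eta(2E):v(F\triangle E)\le T\}\le C_\eta\,(T/v(E))^D$ for all $T>0$.*

*Proof.* Use coordinates in which $E=B$.

(a) After a dilation we may assume $v=v(E)\ge1$. Take all $B_{q/v}$ with $\varepsilon\le q\le2\varepsilon$ on the sphere, for a small constant $\varepsilon$.

(b) Let $F=\mu+AB\in\mathcal N_\eta(B)$. A slab of width two orthogonal to the longest axis of $F$ contains at most a fraction $C/\|A\|$ of $F$. Hence $\|A\|+\|\mu\|\le C/\eta$, while $|\det A|\ge\eta$.

(c) For small $T/v$ the set consists of ellipsoids $B_q$ with $\|q\|\le2T/v$. Otherwise use (b). □

The total mass of $m$ is infinite, and we make no assumption on the tails of $f$. The following rearrangement inequality, see Paouris and Pivovarov [13], deals with both difficulties.

**Theorem 2.** *Let $X_1,\dots,X_d$ be independent random vectors in $\mathbb R^d$ with densities bounded by one. For each $s>0$, the probability $\mathbb P(|\det(X_1,\dots,X_d)|\le s)$ is largest when all $X_i$ are uniform on the centred ball of volume one.*

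For a standard Gaussian $d\times d$ matrix $G$ we have $|\det G|=V|\xi|$. Here $V$ is the volume spanned by the first $d-1$ columns, a product of independent $\chi_2,\dots,\chi_d$ variables, and $\xi$ is an independent standard normal variable. So $|\det G|$ has the density

$$g(s)=\sqrt{2/\pi}\;\mathbb E\big[V^{-1}e^{-s^2/(2V^2)}\big]\le g(0)=2^{1-d/2}/\Gamma(d/2). \tag{6}$$

The uniform density on a ball is bounded by a multiple of the Gaussian one, so the probability in Theorem 2 is at most $Cs$. Write $\Delta(z)=|\det(z_1-z_0,\dots,z_d-z_0)|$. Fixing $z_0$ and rescaling, we obtain for every integrable $h$ with $0\le h\le1$

$$\int\mathbf 1_{\{\Delta(z)\le s\}}\prod_{i=0}^dh(z_i)\,dz\le Cs\Big(\int h\Big)^d. \tag{7}$$

**Corollary 3.** *For every measurable $\phi\ge0$,*

$$\int\gamma(E)^{2d+1}\phi(v(E))\,m(dE)\le Ct^d\int_0^\infty\phi(v)\,v^{-d-1}dv .$$

*Proof.* Let $E=\mu+AB$. Apply (7) to $h(z)=\mathbf 1_B(z)f(\mu+Az)/M$, whose integral is $\omega\gamma$. The simplices with $\Delta\le c\gamma$ carry at most half of the total mass $(\omega\gamma)^{d+1}$. Hence

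$$\gamma^{2d+1}\le C\int_{B^{d+1}}\Delta(z)^d\prod_{i=0}^d\frac{f(\mu+Az_i)}M\,dz .$$

For fixed $z$ the linear map $(\mu,A)\mapsto(\mu+Az_i)_{i=0}^d$ has Jacobian $\Delta(z)^d$. If $\lambda(E)\le2u$, the image simplex has $\Delta\le Cu$. A second application of (7), now with $h=f/M$, gives

$$\int_{\lambda(E)\le2u}\gamma^{2d+1}\,d\mu\,dA\le CuM^{-d}.$$

Therefore the $m$-integral of $\gamma^{2d+1}$ over $u\le\lambda(E)\le2u$ is at most $C(uM)^{-d}$. Since $\gamma(\zeta,u)\le2\gamma(\zeta,u')$ for $u\le u'\le2u$, formula (5) yields $\int\gamma(\zeta,u)^{2d+1}m'(d\zeta)\le CM^{-d}u^{1-d}$. Insert this in (5). □

**Definition 2.** On pairs $(E,k)$ with $v(E)\ge1$ and $k\in\mathbb N_0$ define

$$\nu_t(dE,k)=v(E)^D\,\mathbb P(N(E)=k)\,m(dE),\qquad \Lambda_t(x)=\nu_t(y>x).$$

**Theorem 4.** *For every bounded density and all $n\ge1$, $x\ge1$,*

$$\mathbb P(\theta W_n>x)\le C\,n^d\,x^{d(d+1)/2-1}\,e^{-x},$$

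*where $C$ depends only on $d$ and $\kappa$. The same bound holds for $L_t$, with $t\ge1$ in place of $n$.*

*Proof.* We may assume that $x$ exceeds a large constant. If $\ell(E)>x$, then all enlargements of $E$ have $\ell>x-C$. Lemma 1(a) and Fubini's theorem give the first of the inequalities

$$\mathbb P(L_t>x)\le C\Lambda_t(x-C),\qquad \Lambda_t(x)\le Ct^dx^pe^{-x}. \tag{8}$$

The second follows from (2), Corollary 3 and (4). Finally, $\theta W_n\le L_n$ on the event $\{\Pi_n\ge n\}$, which is independent of $W_n$ and has probability at least $1/2$. □

Apply Theorem 4 with $(1+\kappa)/2$ in place of $\kappa$. With probability $1-O(t^{-2})$,

$$N_t(E)\le\tfrac{1+\kappa}2\,v_t(E)+C\log t\quad\text{for all }E. \tag{9}$$

The corresponding bound for the first $n$ observations holds a.s. for all large $n$. So only ellipsoids of volume $O(t^{-1}\log t)$ matter. With $t_j=e^{\sqrt j}$ we have $t_{j+1}/t_j=1+O(1/\log t_j)$, and it follows that a.s.

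$$L_t=\theta W_{\Pi_t}+o(1),\qquad L_{t_j}-O(1)\le L_t\le L_{t_{j+1}}+O(1)\quad(t_j\le t\le t_{j+1}). \tag{10}$$

**Definition 3.** A pair $(E,k)$ is *$\varepsilon$-typical* at time $t$ if the numbers $v/(\tau d\log t)$, $y/(d\log t)$ and $\gamma$ all lie within $\varepsilon$ of one. We write $\mathbb P_{E,k}=\mathbb P(\,\cdot\mid N_t(E)=k)$.

For such a pair $k/v=e^\theta+O(\varepsilon)$.

**Lemma 5.**

(a) *For each $\varepsilon>0$ there is a $\delta>0$ such that the pairs with $y>(d-\delta)\log t$ which are not $\varepsilon$-typical have $\nu_t$-mass $O(t^{-\delta})$.*

(b) *For fixed $a>0$, $\Lambda_t(a\log t)=t^{d-a+o(1)}$.*

*Proof.* (a) Let $\delta\le\varepsilon/2$ and repeat the proof of (8). A factor $t^{-c(\varepsilon)}$ is gained from (3) if $v$ is out of range, from (2) if $\gamma$ is, and from (8) itself if $y$ is. Take $\delta<c(\varepsilon)/2$.

(b) The upper bound is (8). For the lower bound fix $\varepsilon>0$. By Lebesgue's differentiation theorem there is a ball $z_0+2rB$ on which $1-f/M$ has average at most $2^{-d-1}\varepsilon$. For each $A$ with $\|A\|\le r$, Markov's inequality shows that at least half of the centres $\mu\in z_0+rB$ have $\gamma(\mu+AB)\ge1-\varepsilon$.

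Under Lebesgue measure on $\{\|A\|\le r\}$, the density of $|\det A|$ is bounded below near zero, because the determinant is linear in the last column. Keep only $v\le2\tau x$ and the first term of $R(v,x)$. Then (2)–(4) give, for $x\asymp\log t$,

$$\Lambda_t(x)\ge c(\varepsilon,f)\,(1-\varepsilon)^{Cx}\,t^dx^pe^{-x}, \tag{11}$$

with $C$ independent of $\varepsilon$. □

**Lemma 6.** *There are $\delta>0$ and $0<\eta\le2^{-d-1}$ such that the following holds uniformly in $\frac12$-typical pairs $(E,k)$ at time $t$ and in $t'\in[t/2,2t]$. Call $F$ linked to $E$ if*

$$\ell_{t'}(F)>(d-\delta)\log t\quad\text{and}\quad N_{t'}(F\cap2E)\ge1 .$$

*Then the $\mathbb P$-probability that a linked ellipsoid exists is $O(t^{-\delta})$. So is the $\mathbb P_{E,k}$-probability that one exists outside $\mathcal K(E):=\mathcal N_\eta(2E)$.*

*Proof.* Let $\mathbb P'$ be the Poisson law obtained by multiplying the space-time intensity on $E\times[0,t]$ by the bounded factor $k/(\gamma v)$. Then $\mathbb P_{E,k}\le C\sqrt k\,\mathbb P'$. Outside an event of $\mathbb P'$-probability $O(t^{-2})$, the set $E$ holds $O(\log t)$ points and the remaining points obey (9). So we need only consider $v(F)\le C\log t$.

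Fix $F$ and put $w=v(F\cap2E)$ and $x=(d-\delta)\log t-C$. We have $\mathbb E'e^{\ell_{t'}(F)}\le e^{Cw}$, and tilting by $e^{\ell_{t'}(F)}$ leaves an intensity of at most $Ctf$. The event below requires one point in $F\cap2E$ and $2d+1$ further points in $F$. Hence

$$\mathbb P'\big(\ell_{t'}(F)>x,\ N_{t'}(F\cap2E)\ge1\big)\le Ce^{-x+Cw}\,w\,\big(\gamma(F)v(F)\big)^{2d+1}.$$

Integrate against $v(F)^Dm(dF)$ over $1\le v(F)\le C\log t$. By Corollary 3, the region $w\le t^{-3\delta}$ contributes at most $t^{-2\delta+o(1)}$. By Lemma 1(b), the region $t^{-3\delta}<w\le\delta\log t+C$ has measure at most $t^{3(d+1)^2\delta+o(1)}$. It therefore contributes at most $t^{-d+C\delta+o(1)}$, which is $O(t^{-2\delta})$ for small $\delta$.

By Lemma 1(a), with the required probability every linked $F$ has $w>\delta\log t$. It then belongs to $\mathcal N_\eta(2E)$ for a fixed $\eta$. Under $\mathbb P$ the factor $e^{Cw}$ is absent, so the upper restriction on $w$ is not needed. □

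Let $L^E$ denote $L$ computed after the points in $2E$ have been removed. It is independent of those points, and $L^E\le L$.

**Theorem 7.** *For every bounded density,*

$$\lim_{n\to\infty}\frac{W_n}{\log n}=\frac d\theta\quad\text{a.s.}$$

*Proof.* Let $x=(d-a)\log t$ with $a>0$ small, and let $\mathcal T$ be the set of $\frac12$-typical pairs with $y>x$. By Lemma 5, $\nu_t(\mathcal T)=t^{a+o(1)}$. Let $\Omega_E$ be the event that every $F$ with $\ell(F)>x$ lies in $\mathcal K(E)$. Lemma 6 gives on $\mathcal T$

$$\mathbb P_{E,k}(\Omega_E)\ge\mathbb P(L^E\le x)-O(t^{-\delta})\ge\mathbb P(L\le x)-O(t^{-\delta}).$$

In any realization, the ellipsoids $E$ for which $\ell(E)>x$ and $\Omega_E$ occurs have $m$-measure at most $C$. Indeed, if $E_0$ is one of them, all of them lie in $\mathcal K(E_0)$. Integrating over $\mathcal T$, we get

$$\nu_t(\mathcal T)\big(\mathbb P(L\le x)-O(t^{-\delta})\big)\le C(\log t)^D .$$

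Together with Theorem 4 this shows $\mathbb P(|L_t-d\log t|>a\log t)=O(t^{-a/2})$. Apply the Borel–Cantelli lemma along $(t_j)$, and then (10). □

## 4 The limit law and the second order

From now on $f$ is continuous and vanishes at infinity. Every Gaussian mixture qualifies.

**Definition 4.** Take a Poisson process of points $(z,u)\in S^{d-1}\times\mathbb R$ whose intensity with respect to $\sigma(dz)\,du$ is $e^\theta$ for $u\le0$ and $1$ for $u>0$. For $q\in\mathcal Q$ put

$$Z(q)=\theta\,\#\{0<u\le q(z)\}-\theta\,\#\{q(z)<u\le0\}-\beta\int q\,d\sigma,$$

and set

$$Z^*=\sup_qZ(q),\qquad I=\int e^{Z(q)}dq,\qquad J=\int(Z(q)-Z^*+1)_+\,dq,\qquad \mathcal H=\mathbb E\big[e^{Z^*}/I\big].$$

We have $\mathbb Ee^{Z(q)/2}=\exp\{-\frac12(e^{\theta/2}-1)^2\|q\|\}$, so $e^{Z/2}$ is a.s. integrable. Also $Z(q')\ge Z(q)-\beta\|q'-q\|$ whenever $q'\ge q$. Hence $Z(q)\to-\infty$ a.s. as $\|q\|\to\infty$, and $c\le J<\infty$ and $0<e^{Z^*}/I\le C$. Thus $\mathcal H$ is positive and finite, and depends only on $d$ and $\kappa$.

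Constants of this form are due to Siegmund and Yakir [14], as is the device of writing one as an integral of normalized weights, which is used below. See also Dieker and Yakir [7].

By (5) and (8), $\Lambda_t$ is continuous at large arguments. For large $t$ let $x_t$ solve

$$\mathcal H\,\Lambda_t(x_t)=1 .$$

Lemma 5(b) gives $x_t\sim d\log t$. From now on *typical* means $\varepsilon_t$-typical, where $\varepsilon_t\ge(\log t)^{-1/4}$ tends to zero. By Lemma 5(a) we can let it do so slowly enough that the atypical pairs with $y>\min(x_t,d\log t)-\sqrt{\log t}$ have mass smaller than every power of $1/\log t$.

For a pair $(E,k)$ put

$$Z_t(F)=\ell(F)-\ell(E),\qquad Z_t^*=\sup_{\mathcal K(E)}Z_t,\qquad J_t=v(E)^D\int_{\mathcal K(E)}(Z_t-Z^*_t+1)_+\,dm .$$

**Lemma 8.** *The following hold along every sequence of typical pairs with $t\to\infty$.*

(a) *$f/M\to1$ uniformly on $(1+o(1))E$.*

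(b) *For all $F$ and $t'$, $\ \mathbb E_{E,k}\exp\frac12(\ell_{t'}(F)-\ell_t(E))\le e^{-c\varrho}$, where $\varrho$ is $M$ times the volume of $(F\times[0,t'])\triangle(E\times[0,t])$.*

(c) *For fixed $a$, the $\mathbb P_{E,k}$-probability that some $F\in\mathcal K(E)$ has $v(F\triangle E)\ge T$ and $Z_t(F)\ge-a$ is at most $C_ae^{-cT}$.*

(d) *Under $\mathbb P_{E,k}$, $(Z_t^*,J_t)$ converges in distribution to $(Z^*,J)$.*

*Proof.* (a) The compact set $\{f\ge M/4\}$ covers at least a third of $E=\mu+AB$, so $\|A\|$ is bounded. The functions $z\mapsto f(\mu+Az)/M\le1$ are therefore equicontinuous, and their averages over $B$ tend to one.

(b) The counts in the two parts of the symmetric difference are independent. Outside $E\times[0,t]$ the count is Poisson. Per unit of $\varrho$, this part contributes at most $e^{\theta/2}-1-\beta/2$ to the logarithm of the expectation. Inside, the count is binomial, and by (a) the contribution is at most $e^\theta(e^{-\theta/2}-1)+\beta/2+o(1)$. Apart from the $o(1)$, both numbers equal $-\frac12(e^{\theta/2}-1)^2$.

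(c) The enlargements of such an $F$ lie in $\mathcal N_{\eta/2}(2E)$. Apply Markov's inequality and (b) to them, and integrate using Lemma 1(a) and (c).

(d) Map $E$ to $B$ and write points as $(1+u/v)^{1/d}z$ with $z\in S^{d-1}$. The measure $v(\cdot)$ becomes $\sigma(dz)\,du$. By (a) and the Poisson approximation to the binomial law, the sample in any fixed strip $|u|\le T$ converges in total variation to the process of Definition 4. Couple the two.

For bounded $q$, the ellipsoid $B_{q/v}$ is the set $\{u\le q(z)+O(1/v)\}$. Hence, for each $\varepsilon>0$, with probability tending to one,

$$Z(q-\varepsilon)-2\beta\varepsilon\le Z_t(B_{q/v})\le Z(q+\varepsilon)+2\beta\varepsilon$$

on any given bounded set of $q$. On such a set $v^Dm$ tends to $dq$. By (c), and since $Z(q)\to-\infty$, the restriction to a large bounded set changes $(Z_t^*,J_t)$ and $(Z^*,J)$ only with small probability. □

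**Theorem 9.** *Let $f$ be continuous and vanish at infinity. Then for every real $a$,*

$$\mathbb P(\theta W_n-x_n\le a)\to\exp(-e^{-a}).$$

*Proof. Step 1: the scores.* Dilate $E$ so that $v$ changes to $v-a/\beta$, and keep $k$. This raises the score by $a$. In the coordinates (5), $\nu_t$ has density proportional to $v^{D-2}\pi_k(\gamma v)$. For a typical pair, Lemma 8(a) shows that $\gamma v$ changes by $-a/\beta+o(1)$. So the density is multiplied by

$$\exp\{-(e^\theta-1)a/\beta+o(1)\}=e^{-a+o(1)}.$$

Using this map and its inverse, we obtain

$$\mathcal H\Lambda_t(x_t+a)\to e^{-a}. \tag{12}$$

*Step 2: an equation for the limit.* Pass to a subsequence along which the distribution functions of $L_t-x_t$ converge to a nondecreasing function $\Phi$ at its continuity points. By (8) and (12), $\Phi(\infty)=1$. Let $\psi$ be continuous with compact support.

If $L>\theta d$, the supremum is a.s. attained by the smallest ellipsoid $\hat E$ around some subset of the sample. Let $\Omega$ be the event that this happens and $v(\hat E)/(\tau d\log t)\in[\frac12,2]$. Atypical pairs have negligible mass, so Lemma 1(a) gives $\mathbb P(\psi(L-x_t)\ne0,\ \Omega^c)\to0$. On $\Omega$ put

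$$\mathcal U=\{F:v(F\triangle\hat E)\le\sqrt{\log t}\},\qquad \hat J=\int_{\mathcal U}(\ell(F)-L+1)_+\,m(dF).$$

Lemma 1(a) gives $\hat J\ge c\,v(\hat E)^{-D}$. By Fubini's theorem,

$$\mathbb E[\psi(L-x_t)\mathbf 1_\Omega]=\int\mathbb E_{E,k}\Big[\psi(L-x_t)\,\mathbf 1_{\Omega\cap\{E\in\mathcal U\}}\frac{(y-L+1)_+}{v(E)^D\hat J}\Big]\,\nu_t(dE,k). \tag{13}$$

The variable in brackets is bounded, and it vanishes unless $|y-x_t|\le C$. So atypical pairs can be ignored.

Take any sequence of typical pairs with $y-x_t\to a$. By Lemma 6, outside an event of $\mathbb P_{E,k}$-probability $o(1)$,

$$L=\max(y+Z^*_t,\ L^E).$$

If the second term is the larger one, then $\hat E\notin\mathcal K(E)$ and hence $E\notin\mathcal U$. If the first is the larger one, then $\hat E\in\mathcal K(E)$. In that case Lemma 8(c), with $T=\frac12\sqrt{\log t}$, shows that up to probability $o(1)$ the event $\Omega$ occurs, $E\in\mathcal U$ and $v(E)^D\hat J=J_t$.

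Again by Lemma 8(c), the pair $(Z_t^*,J_t)$ is determined by the points in $2E$, up to probability $o(1)$. The variable $L^E$ is independent of these points. By the first assertion of Lemma 6, the distribution functions of $L^E-x_t$ also tend to $\Phi$. So, for all but countably many $a$, the inner expectation in (13) tends to

$$\mathbb E\big[\psi(a+Z^*)\,\Phi(a+Z^*)\,(1-Z^*)_+/J\big].$$

This holds along every such sequence. By (12), the image of $\nu_t$ under $y-x_t$ tends to $\mathcal H^{-1}e^{-a}da$ on bounded intervals. Therefore

$$\int\psi\,d\Phi=\frac1{\mathcal H}\,\mathbb E\Big[\frac{e^{Z^*}(1-Z^*)_+}J\Big]\int\psi(a)\Phi(a)e^{-a}\,da. \tag{14}$$

*Step 3: the constant.* Tilting by $e^{Z(q)}$ moves the boundary between the two intensities to the graph of $q$. Under the tilted law, $Z(q+\cdot)-Z(q)$ is thus distributed as $Z$. Consequently

$$\mathcal H=\int\mathbb E\Big[\frac{e^{Z^*}}I\,\frac{(Z(q)-Z^*+1)_+}J\Big]dq=\int\mathbb E\Big[\frac{e^{Z(-q)}}I\,\frac{e^{Z^*}(1-Z^*)_+}J\Big]dq=\mathbb E\Big[\frac{e^{Z^*}(1-Z^*)_+}J\Big].$$

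So (14) says that $\Phi'(a)=e^{-a}\Phi(a)$. With $\Phi(\infty)=1$ this forces $\Phi(a)=\exp(-e^{-a})$.

Finally, $L_n$ and $\theta W_n$ come from nested samples which differ by $O_P(\sqrt n)$ observations. By (9), the maximizer for the larger sample contains $O_P(\log n)$ points. By exchangeability it avoids the extra observations with probability tending to one, and then $L_n=\theta W_n$. □

The centring can be computed in the two main cases.

**Corollary 10.** *Let $f$ be as in Theorem 9.*

(a) *Suppose that $f$ is $C^2$ near each of its global maximizers $z_j$, and that each $S_j=-\nabla^2f(z_j)/M$ is positive definite. Then*

$$x_n=d\log n+\Big(\frac d2-1\Big)\log(d\log n)+\log\Big(KM^d\sum_j|S_j|^{-d/2}\Big)+o(1),$$

*where*

$$K=\mathcal H\,g(0)\,\omega^d\,(2\pi)^{d(d+1)/2}(d+2)^{d(d-1)/2}\beta^{-d^2/2}\tau^{d/2}.$$

*In probability, the maximizing ellipsoid has $d-1$ axes of exact order $(\log n)^{-1/2}$ and one of exact order $n^{-1}(\log n)^{(d+1)/2}$.*

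(b) *If $f=M$ on some ball, then $x_n=d\log n+p\log\log n+O(1)$. In particular, the power of $x$ in Theorem 4 cannot be lowered.*

*Proof.* Let $x=d\log t+O(\log\log t)$. In case (b), the bound (11) holds with $\varepsilon=0$. Together with (8) it gives $\Lambda_t(x)\asymp t^dx^pe^{-x}$.

In case (a) there are finitely many $z_j$, and by Lemma 8(a) a typical ellipsoid $\mu+AB$ shrinks to one of them. Taylor's formula gives $1-\gamma=(1+o(1))Q_j/2$, where

$$Q_j=(\mu-z_j)^\top S_j(\mu-z_j)+\frac{\operatorname{tr}(A^\top S_jA)}{d+2}.$$

By (2), $\pi_k(\gamma v)/\pi_k(v)$ lies between two weights of the form $e^{-bQ_j/2}$ with $b\sim\beta\tau x$. Under such a weight, once normalized, $\mu$ is Gaussian and $A=\sqrt{(d+2)/b}\,S_j^{-1/2}G$. Since $v=tM\omega|\det A|$,

$$\int e^{-bQ_j/2}\phi(v)\,dm=\frac{(tM\omega)^d(2\pi)^{d(d+1)/2}(d+2)^{d(d-1)/2}}{b^{d^2/2}\,|S_j|^{d/2}}\int\phi(v)\,v^{-d-1}g(r_tv)\,dv, \tag{15}$$

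with $r_t=O(b^{d/2}/t)$. Take $\phi(v)=v^DR(v,x)\mathbf 1_{\{v\ge1\}}$.

Comparison with the weight for $b/2$ shows that the region $bQ_j>T$ carries a fraction $O(e^{-T/4})$ of (15). In view of this and (3), atypical pairs are negligible in (15) as well. Now (4) yields

$$\mathcal H\Lambda_t(x)\sim KM^d\sum_j|S_j|^{-d/2}\;t^d\,x^{d/2-1}e^{-x},$$

and the formula for $x_n$ follows.

By (6), the fraction carried by $V<1/T$ also vanishes as $T\to\infty$. Outside these two regions the $d-1$ largest singular values of $A$ are of order $b^{-1/2}$. The last one is then determined by $v\asymp\log t$. By Lemma 1(a), an ellipsoid of other dimensions has $\ell>x_t-O(1)$ only with arbitrarily small probability. This event is increasing in the sample, so the bound carries over to $n$ observations as in Theorem 4. □

It remains to find the almost sure bound that (1) asks for.

**Theorem 11.** *Let $\rho=d/2-1$ in case (a) of Corollary 10, and $\rho=d(d+1)/2-1$ in case (b). Then*

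$$\limsup_{n\to\infty}\frac{\theta W_n-d\log n}{\log\log n}=\rho+2\quad\text{a.s.}$$

**Remark 1.** *By Theorem 4, the upper half of the proof applies to every bounded density, with $\rho=d(d+1)/2-1$.*

*Proof.* We have seen that $\Lambda_t(x)\asymp t^dx^\rho e^{-x}$ for $x=d\log t+O(\log\log t)$. Fix a small $\varepsilon>0$. By (8),

$$\mathbb P\big(L_{t_j}>d\log t_j+(\rho+2+\varepsilon)\log\log t_j\big)=O(j^{-1-\varepsilon/2}).$$

The Borel–Cantelli lemma and (10) give the upper bound.

For the lower bound let $s$ be large and put $x=d\log s+(\rho+2-4\varepsilon)\log\log s$. Let $\mathcal S$ consist of $\lfloor(\log s)^{1-\varepsilon}\rfloor$ times spread evenly over $[s,2s]$, and let $\mathcal A_s=\{\max_{t\in\mathcal S}L_t>x\}$. By (8), $\mathbb P(\mathcal A_s)\to0$. For a large constant $a$ and each $t\in\mathcal S$, the typical pairs with $x<y\le x+a$ have $\nu_t$-mass at least $c(\log s)^{-2+4\varepsilon}$.

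Call $(t,E)$ *isolated* if every $(t',F)$ with $t'\in\mathcal S$ and $\ell_{t'}(F)>x$ has $t'=t$ and $v(F\triangle E)\le T$. For the pairs above and a large constant $T$, isolation has $\mathbb P_{E,k}$-probability at least $1/2$. There are four kinds of competitors $(t',F)$ to exclude.

- Those containing no point of $2E$ occur with probability at most $\mathbb P(\mathcal A_s)$.
- The remaining ones outside $\mathcal K(E)$ are covered by Lemma 6, summed over $t'$.
- For $F\in\mathcal K(E)$ and $t'\ne t$ we have $\varrho\ge c(\log s)^\varepsilon$ in Lemma 8(b). By Lemma 1(a) and (b), the total probability is at most $C(\log s)^{D+1}e^{-c(\log s)^\varepsilon}$.
- For $F\in\mathcal K(E)$ and $t'=t$, Lemma 8(c) applies.

In any realization, the isolated typical pairs with score above $x$ share one time $t$. By Lemma 1(c) they have $\int v^Ddm\le C$. There are none unless $\mathcal A_s$ occurs. Summing over $t\in\mathcal S$ and taking expectations gives

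$$\mathbb P(\mathcal A_s)\ge c(\log s)^{-1+3\varepsilon}.$$

Now let $s_j=\exp(j^{1+\varepsilon})$, and apply this bound with $s=s_j$ to the process restarted at time $3s_{j-1}$. For large $j$ these events use disjoint time intervals, and their probabilities have a divergent sum. So a.s. infinitely many of them occur. By (9), restoring the initial time interval lowers the score by at most $O(s_{j-1}s_j^{-1}\log s_j)=o(1)$. Apply (10) and let $\varepsilon\to0$. □

## 5 Conclusion

For $\kappa>1$ the optimal additive term in (1) is asymptotic to $(d/\theta)\log n$. The constant is governed by the dimension $d$ of the sample space, and not by the VC dimension of the ellipsoids. In particular, the counting step of the consistency proof needs no strengthening of Chen and Tan's penalty condition, although for that conclusion the order $\log n$ already suffices.

The results also locate the obstacle to a reduction to finitely many directions. The unboundedness of $\mathbb R^d$ is harmless, since Theorem 4 needs no tail condition. The obstacle is flatness. Under Corollary 10(a) the fullest ellipsoid lies next to a mode and has thickness $n^{-1+o(1)}$, which no fixed set of directions can resolve.

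The constant $\mathcal H$ is given here only as an expectation, and I do not know a closed form for $d\ge2$. The boundary case $\kappa=1$, where $\theta$ vanishes, is not covered.
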